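# A Greedy Proof of the Exact Number of Faults a System Survives Without Repairs

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A system runs on $n$ processors chosen from a pool of $N$, and it tolerates $f$ faulty processors among those in use, where $1 \le f < n \le N$. Faults strike the processors in use one at a time and are permanent. After each fault a deterministic scheduler, which is not told where the fault occurred, may choose a new set of $n$ processors. Goemans, Lynch and Saias proved that the best schedule survives exactly $\lfloor N/n \rfloor f + \max\{0,\ (N \bmod n) + f - n\}$ faults in the worst case. Their upper bound rests on the duality theorem for bipartite matching. We give a shorter, self-contained proof, in which a single greedy rule replaces all use of matching theory.

## 1 Introduction

A system that cannot be repaired has to live on its spare parts. If it can tell that a part has failed but cannot tell which one, it is not clear how the spares should be used. Goemans, Lynch and Saias [1] studied this question under the following assumptions.

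**Redundancy:** At any moment $n$ of the $N$ available processors are in use. The system collapses when more than $f$ of those $n$ are faulty.

**Faults and time:** Faults occur one at a time, among the processors in use, and time is measured by counting them. Their locations are not reported, and a faulty processor stays faulty.

**Scheduling:** The set in use may be changed after every fault. The scheduler is deterministic and is judged against the worst sequence of faults.

A natural policy takes $n$ fresh processors, keeps them for $f$ faults, and then moves on to the next $n$. The theorem of [1] says that this policy, with a small adjustment for the leftover processors, is optimal.

The difficulty is to show that no reuse of processors does better. The proof in [1], which is the only earlier one we know, encodes a schedule as an ordered bipartite graph and expresses survival in terms of matchings. It applies Ore's deficiency theorem [3] to select a subset of the last configuration. It then deletes that subset, along with every period that uses it, to obtain a smaller counterexample.

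We keep from [1] the optimal schedule, an elementary inequality (Lemma 3.3, reproved below), and the plan of an induction that starts from the last configuration. What is new is the inductive step. The adversary kills a processor of the last configuration whenever it can. Whenever it cannot, the processors of that configuration currently in use are all dead, so the system is running on the others alone. These periods therefore form a schedule that survives on a smaller pool. No graph, maximum matching or min-max theorem is needed.

## 2 The Model

We use the model of [1]. Fix integers $1 \le f < n \le N$ and a pool $\mathcal N$ of $N$ processors. Write
$$g = n - f \ge 1$$
for the number of live processors that the system needs.

A *schedule* $\mathcal S$ is a sequence $S_1, \ldots, S_N$ of $n$-element subsets of $\mathcal N$. An *adversary* $\mathcal A$ for $\mathcal S$ is a sequence $s_1, \ldots, s_N$ with $s_t \in S_t$, and we say that it kills $s_t$ at time $t$. The *survival time* $T(\mathcal S, \mathcal A)$ is the largest $t \le N$ such that
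$$|S_u \cap \{s_1, \ldots, s_u\}| \le f \quad \text{for all } u \le t.$$
In other words, up to time $t$ the set in use has at least $g$ live members at the end of every period. Finally,
$$T(\mathcal S) = \min_{\mathcal A} T(\mathcal S, \mathcal A), \qquad T_{\rm opt} = \max_{\mathcal S} T(\mathcal S).$$

## 3 The Result

For an integer $m \ge 0$, let
$$h(m) = \left\lfloor \frac mn \right\rfloor f + \max\{0,\ (m \bmod n) - g\}.$$
This is the function called $h_{n,f}$ in [1].

**Theorem 3.1 (Goemans, Lynch and Saias)** *For all integers $1 \le f < n \le N$,*
$$T_{\rm opt} = h(N).$$

The lower bound comes from the schedule given in [1].

**Lemma 3.2** $T_{\rm opt} \ge h(N)$.

*Proof:* Write $N = qn + p$ with $0 \le p < n$. Use $q$ disjoint sets of $n$ processors in turn, each for $f$ periods. None of them receives more than $f$ faults while in use. If $p > g$, go on for $p - g$ more periods with one set made of the $p$ unused processors and $n - p$ others. This set never has more than $(n - p) + (p - g) = f$ dead members during those periods. The system has now survived $h(N)$ periods, and the rest of the schedule is arbitrary. ∎

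The upper bound uses one property of $h$.

**Lemma 3.3** *If $0 \le b \le \min(m, n)$, then $h(m - b) + b - g \le h(m)$.*

*Proof:* The value $h(m)$ counts the integers $j$ with $0 \le j < m$ and $j \bmod n \ge g$. The $b$ integers $m - b, \ldots, m - 1$ have distinct remainders modulo $n$, so all but at most $g$ of them are counted. ∎

## 4 The Upper Bound

For the sake of the induction, we allow sets with fewer than $n$ members, and we allow the adversary to skip a turn.

**Definition 4.1** Let $S_1, \ldots, S_T$ be a sequence of sets of processors, all initially alive. An *attack* on it either kills one member of $S_t$ or passes, at each time $t = 1, \ldots, T$. The sequence is *safe* if, under every attack, each $S_t$ has at least $g$ live members at the end of period $t$.

**Lemma 4.2** *Let $S_1, \ldots, S_T$ be a safe sequence of sets, each of size at most $n$, drawn from a pool of $m$ processors. Then $T \le h(m)$.*

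*Proof:* We use induction on $T$, the case $T = 0$ being trivial. Let $B = S_T$ and $b = |B|$. Consider the following *greedy attack*:

> At time $t$, kill a live member of $S_t \cap B$ if there is one, and pass otherwise.

Let $k$ be the number of kills, and let $P$ be the set of the $T - k$ times at which the attack passes. The victims are distinct members of $B$. By safety, $g$ members of $B$ are still alive at the end, so
$$k \le b - g.$$
Since $B$ has a live member at time $T$, the attack does not pass then, and so $k \ge 1$.

We claim that the sets $S_t \setminus B$, for $t \in P$ in increasing order, form a safe sequence. Take any attack on them. Combine it with the $k$ greedy kills, which occur at the times outside $P$, to obtain an attack on $S_1, \ldots, S_T$. At the end of a period $t \in P$, the set $S_t$ has at least $g$ live members under this combined attack. None of them is in $B$, because the greedy attack passed at time $t$ only after killing all of $S_t \cap B$. So $S_t \setminus B$ has at least $g$ members that the given attack has not killed, which proves the claim.

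The new sequence has length $T - k < T$ and is drawn from the $m - b$ processors outside $B$. The induction hypothesis and Lemma 3.3 give
$$T = (T - k) + k \le h(m - b) + b - g \le h(m). \qquad ∎$$

**Lemma 4.3** $T_{\rm opt} \le h(N)$.

*Proof:* Let $\mathcal S$ be a schedule and let $T = T(\mathcal S)$. Any attack on $S_1, \ldots, S_T$ extends to an adversary for $\mathcal S$: choose $s_t \in S_t$ arbitrarily at the passes and after time $T$. This only adds dead processors, and the adversary still leaves $g$ live members in $S_t$ at each time $t \le T$. Hence $S_1, \ldots, S_T$ is safe, and Lemma 4.2 gives $T \le h(N)$. ∎

Lemmas 3.2 and 4.3 together prove Theorem 3.1.

The proof also tells the adversary how to defeat a given schedule by time $h(N) + 1$. Run the greedy attack on the first $h(N) + 1$ sets. If it leaves fewer than $g$ live members in the last set $B$, stop. Otherwise keep its kills, and repeat on the sets $S_t \setminus B$ at the times when it passed. By Lemma 3.3, this shorter sequence is again longer than $h$ of its pool size. It is therefore never empty, so some round stops, and the kills of all the rounds together cause a collapse. This need not be the earliest possible collapse of that schedule, which can be found by the matching computation of [1].

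The inequality $T \le h(N)$ can also be written as $N \ge T + g \lceil T/f \rceil$. In this form it resembles the Singleton-type bounds for codes with locality [2, 4], whose proofs likewise account for one local group at a time. No result from coding theory is used above.

## 5 Future Research

Two extensions proposed in [1] are not treated here. In the first, there are several types of processors, each with its own quorum. It would be interesting to know whether a greedy attack determines the optimum survival time in that setting too. In the second, the scheduler is randomized and the adversary cannot see future configurations. The greedy attack has to know the last configuration in advance, so that problem seems to call for a different argument.

## 6 References

[1] M. Goemans, N. Lynch and I. Saias, "Upper and lower bounds on the number of faults a system can withstand without repairs", arXiv:math/9409220 (1994).

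[2] P. Gopalan, C. Huang, H. Simitci and S. Yekhanin, "On the locality of codeword symbols", *IEEE Trans. Inform. Theory*, 58, 6925–6934 (2012).

[3] O. Ore, "Graphs and matching theorems", *Duke Math. J.*, 22, 625–639 (1955).

[4] N. Prakash, G. M. Kamath, V. Lalitha and P. V. Kumar, "Optimal linear codes with a local-error-correction property", arXiv:1202.2414 (2012).
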